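# Between Sparsity and Large Margins: Optimal Generalisation Bounds for Kernel Expansions

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how well a kernel expansion over the training set must generalise, whatever algorithm produced it, given the sizes of its coefficients, its norm in feature space and its fraction of margin errors. Our upper and lower bounds agree up to an absolute constant for every coefficient vector whose complexity is at least logarithmic in the sample size $m$. The complexity is a sorted and capped $\ell_1$ norm. It is linear in the small coefficients, whereas sparsity arguments and margin arguments are each quadratic. In particular, the sizes of the coefficients guarantee generalisation if and only if all but $o(m)$ of them tend to zero. For the sum of an expansion of bounded $\ell_1$ norm and a vector of bounded length we also find the exact leading constant. As an application, the worst case error of the linear programming machine on data with margin $\gamma$ is of order $\ln(\gamma^2m)/(\gamma^2m)$, where the standard analysis gives roughly $1/(\gamma^4m)$.

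## 1 Introduction

This paper concerns classifiers $f=\sum_{i=1}^m\alpha_iy_ik(\mathbf x_i,\cdot)+b$ built from the training examples by an arbitrary algorithm. Herbrich, Graepel and Shawe-Taylor [14] set out to bound their error using sparsity and margin together. Suppose that $k(\mathbf x,\mathbf x)\le1$ and $y_if(\mathbf x_i)\ge1$ for all $i$. Let $d$ be the number of non-zero coefficients and $\kappa=1/\gamma^2$ the squared length of the weight vector. The bound of [14] has order $\kappa\ln(m/\kappa)/(m-d)$, so sparsity enters only through the denominator. Leaving out confidence terms, the best general guarantee in terms of $d$ and $\kappa$ has order

$$\frac1m\min\left\{d\ln\frac{em}{d},\ \kappa\ln\frac{em}{\kappa}\right\}.\tag{1.1}$$

The first term comes from counting, as in [21]. The second is due in its tight form to Larsen and Schalburg [19], with a lower bound in [10]. For the Support Vector Machine both logarithms can be removed [5, 6, 12]. Those arguments use its optimisation problem, and do not apply to the Relevance Vector Machine [25] or the linear programming machine [9].

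Many expansions are only approximately sparse. Write $\alpha_1^*\ge\alpha_2^*\ge\cdots$ for the sorted absolute coefficients. The usual interpolation between sparsity and margin, developed for voting classifiers by Koltchinskii and Panchenko [17], gives up to logarithms

$$\frac1m\min_d\Big\{d+\Big(\sum_{i>d}\alpha_i^*\Big)^2\Big\}.\tag{1.2}$$

Using $\kappa\le\|\boldsymbol\alpha\|_1^2$ in (1.1) produces the same square, and for general sets of base functions the square is necessary [11]. For positive definite kernels the answer is very different. If all $|\alpha_i|\le a$, then (1.1) and (1.2) guarantee nothing unless $a\ll m^{-1/2}$. We shall see that the worst case error has order $a\sqrt{\ln(1/a)}$.

That some bound linear in $\|\boldsymbol\alpha\|_1$ holds can be seen from known ideas, although we have not seen it stated as a generalisation bound. Maurey's sampling argument splits an expansion with $\|\boldsymbol\alpha\|_1=A$ into about $A$ terms and a remainder of squared length $A$. The same saving underlies products of entropy numbers [26] and kernel coresets [22]. Our contribution is the exact answer: the optimal order for each coefficient vector and each level of margin errors, and the optimal constant in the trade-off between $\ell_1$ norm and margin.

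We perturb the classifier by Gaussian noise, as in [18], and measure the information it carries about a double sample, as in [24], at several noise levels, as in [1]. The key step bounds this information by a quantity linear in the coefficients. It is a sharp form of Sudakov's minoration, proved in the spirit of Eldan's stochastic localisation [8]. For the exact constant we use a ghost sample consisting only of misclassified points, a device found in [4, 12].

Section 2 fixes the setting. Section 3 states the results and works out some examples. The longer proofs are collected in Appendix A.

Throughout, $\mathbf P$ and $\mathbf E$ denote probability and expectation, $H$ and $I$ entropy and mutual information in nats, and $\Phi$ the standard normal distribution function. The letters $c$ and $C$ denote positive absolute constants. We put $0\ln(x/0)=0$ and assume that all events considered are measurable.

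## 2 Preliminaries

The training set $Z=((\mathbf x_i,y_i))_{i\le m}$ is drawn iid from a distribution on $\mathcal X\times\{-1,+1\}$. The kernel is $k(\mathbf x,\mathbf x')=\langle\boldsymbol\phi(\mathbf x),\boldsymbol\phi(\mathbf x')\rangle$, where $\boldsymbol\phi$ maps into the unit ball of a separable Hilbert space. For a ball of radius $\varsigma$, multiply all coefficients and squared lengths below by $\varsigma^2$.

A *linear classifier* is a function $f=\langle\mathbf w,\boldsymbol\phi(\cdot)\rangle+b$. For $\boldsymbol\beta\in\mathbb R^m$ let $\mathbf w_{\boldsymbol\beta}=\sum_i\beta_iy_i\boldsymbol\phi(\mathbf x_i)$. The data dependent class $\mathcal F(Z)$ consists of the classifiers with $\mathbf w=\mathbf w_{\boldsymbol\alpha}$ for some $\boldsymbol\alpha\in\mathbb R^m$. The *generalisation error* and the *margin error* are

$$R[f]=\mathbf P\big(Yf(X)\le0\big),\qquad\widehat R[f]=\frac1m\big|\{i:y_if(\mathbf x_i)<1\}\big| .$$

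Our upper bounds hold for all classifiers at once, so $f$ may be rescaled after seeing the data.

We write $\boldsymbol\beta^*$ for the non-increasing rearrangement of $(|\beta_i|)_i$ and compare such vectors coordinatewise. With $\lambda_i=\sqrt{\ln(em/i)}$ and $s>0$, define

$$S_s(\boldsymbol\beta)=\sum_{i=1}^m\lambda_i\min\{\lambda_i,\ s\beta_i^*\},\qquad D_s(f)=\inf_{\boldsymbol\beta}\Big\{S_s(\boldsymbol\beta)+s^2\|\mathbf w-\mathbf w_{\boldsymbol\beta}\|^2\Big\}.\tag{2.1}$$

The function $S_s$ is a capped version of the sorted $\ell_1$ norm of [3]. A large coefficient pays the price of sparsity, $\ln(em/i)$, and a small one pays in proportion to its size. The part of $\mathbf w$ left over pays the price of the margin. Note that

$$D_s(f)\le D_{s'}(f)\le(s'/s)^2D_s(f)\qquad\text{for }s\le s'.\tag{2.2}$$

At error level $\varepsilon\in(0,1]$ the relevant value of $s$ will be $s(\varepsilon)=\sqrt{\ln(e/\varepsilon)}$.

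We need two classical facts: Duncan's formula [7] and the innovations theorem [20, Chapter 7].

**Lemma 2.1 (Gaussian channel).** *Let $\mathbf u$ be a random vector in $\mathbb R^n$ with finitely many values, and $\mathbf W$ an independent standard Brownian motion. Put $\mathbf Y_t=ts\mathbf u+\mathbf W_t$ and $\widehat{\mathbf u}_t=\mathbf E[\mathbf u\mid\mathbf Y_r,\ r\le t]$. Then*

$$I(\mathbf u;\mathbf Y_1)=\frac{s^2}2\int_0^1\mathbf E\|\mathbf u-\widehat{\mathbf u}_t\|^2dt ,$$

*and $\mathbf V=\mathbf W_1+s\int_0^1(\mathbf u-\widehat{\mathbf u}_t)\,dt$ is a standard Gaussian vector.*

## 3 An Optimal Sparse Margin Bound

All our upper bounds rest on the following lemma. It says that a noisy version of the error pattern of a kernel expansion reveals little about how the expansion was chosen.

**Lemma 3.1 (Information Lemma).** *Fix $N$ examples, $s>0$, $\theta\in\mathbb R$ and an integer $0\le d<N$. Let $\omega$ be a random variable with finitely many values that determines a linear classifier $f$ and a decomposition*

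$$\mathbf w=\mathbf h+\sum_{i=1}^N\beta_iy_i\boldsymbol\phi(\mathbf x_i)+\mathbf v,$$

*where $\mathbf h$ lies in the span of at most $d$ of the $\boldsymbol\phi(\mathbf x_i)$. Then there is a random $\boldsymbol\xi\in\{0,1\}^N$ with*

$$\mathbf P(\xi_i=1\mid\omega)=\Phi\big(s(\theta-y_if(\mathbf x_i))\big),\qquad I(\omega;\boldsymbol\xi)\le J+2d\ln\frac{eN}d+\ln(eN).$$

*Here $J\ge0$ is a finite number satisfying*

$$J\le\frac s2\,\mathbf E\sum_{i=1}^N|\beta_ig_i|+s\sqrt{\frac{J\,\mathbf E\|\mathbf v\|^2}2}\tag{3.1}$$

*for some centred Gaussian variables $g_i$ of variance at most one, which may depend on $\omega$ and on each other.*

Applying the lemma along a geometric sequence of values of $s$ gives our main result.

**Theorem 3.2 (Upper bound).** *For every kernel and distribution, with probability at least $1-\delta$ the following holds for all linear classifiers $f$ and all $\varepsilon\in(0,1]$. Put*

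$$\Delta=\frac{D_{s(\varepsilon)}(f)+\ln(em/\delta)}m .$$

*If $\widehat R[f]\le\varepsilon$ and $\Delta\le\varepsilon$, then*

$$R[f]\le\widehat R[f]+C\sqrt{\varepsilon\Delta}.\tag{3.2}$$

In particular, a classifier without margin errors has $R[f]\le C\varepsilon$ whenever $\Delta\le\varepsilon$. The choice $\boldsymbol\beta=\mathbf 0$ in (2.1) recovers the bound of [19], with an additive $\ln m$ in the complexity and with a free threshold. The choice $\boldsymbol\beta=\boldsymbol\alpha$ gives a bound that involves only the coefficients. The next theorem shows that neither can be improved, for any coefficient vector.

**Theorem 3.3 (Lower bound).** *There is a constant $c>0$ with the following property. Let $\mathbf a\in\mathbb R^m$, $\kappa>0$, $\varepsilon\in(0,1]$ and $s=s(\varepsilon)$, and let $D$ satisfy*

$$c^{-1}\ln(em)\le D\le\min\{S_s(\mathbf a),\ s^2\kappa,\ \varepsilon m\}.$$

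*For each of the two statements below there are a kernel and a distribution such that, with probability at least $1/2$, it holds for some $f\in\mathcal F(Z)$ with $\boldsymbol\alpha^*\le\mathbf a^*$ and $\|\mathbf w\|^2\le\kappa$:*

*(i) $\widehat R[f]=0$ and $R[f]\ge cD/m$;*

*(ii) $\widehat R[f]\le\varepsilon$ and $R[f]\ge\widehat R[f]+c\sqrt{\varepsilon D/m}$.*

The classifiers in the proof can be reconstructed from the examples with non-zero coefficients. So even for the compression schemes of [14], the two numbers $d$ and $\kappa$ alone cannot improve on (1.1) in this range. The gain comes from looking at the sizes of the coefficients, and Table 1 shows how large it is.

| constraint | from (1.1) and (1.2), up to logarithms | exact order |
|---|---|---|
| $\lVert\boldsymbol\alpha\rVert_0\le d$ | $d/m$ | $(d/m)\ln(m/d)$ |
| $\lVert\boldsymbol\alpha\rVert_1\le A$ | $A^2/m$ | $(A/m)\ln(m/A)$ |
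| $\lVert\boldsymbol\alpha\rVert_2\le B$ | $B^2$ | $B\sqrt{\ln(m/B^2)/m}$ |
| $\lVert\boldsymbol\alpha\rVert_\infty\le a$ | $a^2m$ | $a\sqrt{\ln(1/a)}$ |
| $\alpha_i^*\le Bi^{-p}$, $p>1$ fixed | $B^{2/(2p-1)}/m$ | $(B^{1/p}/m)\ln(m/B^{1/p})$ |

*Table 1: Worst case error of expansions without margin errors. The last column solves $\sup_{\boldsymbol\alpha}S_{s(\varepsilon)}(\boldsymbol\alpha)=\varepsilon m$ up to constants. It is valid while it lies between $C\ln(m)/m$ and a small constant.*

**Corollary 3.4.** *Let $\mathbf a^{(m)}\in\mathbb R^m$. The supremum of $R[f]-\widehat R[f]$ over all $f\in\mathcal F(Z)$ with $\boldsymbol\alpha^*\le(\mathbf a^{(m)})^*$ tends to zero in probability, uniformly over kernels and distributions, if and only if*

$$\frac1m\sum_{i=1}^m\min\{1,|a_i^{(m)}|\}\to0 .$$

*Proof.* Call the sum $A_m$. Since $\lambda_i\ge1$ and $\sum_i\lambda_i^4\le5m$, the Cauchy–Schwarz inequality gives $A_m\le S_1(\mathbf a^{(m)})\le\sqrt{5mA_m}$. If $A_m=o(m)$, apply Theorem 3.2 with $\varepsilon=1$. Otherwise apply Theorem 3.3 along a subsequence with $\varepsilon=1$, $\kappa=m$ and $D=A_m$. □

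For example, $E$ passes of stochastic gradient descent from zero, with step size $\eta$ and a 1-Lipschitz loss, give $|\alpha_i|\le\eta E$. Hence $R\le\widehat R+C\sqrt{\eta E+\ln(em/\delta)/m}$. The condition $\eta E\to0$ is familiar from the stability analysis of smooth convex losses [13]. For kernel classifiers it needs neither smoothness nor convexity.

Lemma 3.1 is accurate enough to give an exact constant. For $A,\kappa\ge0$ let

$$K(A,\kappa)=\Big(\tfrac12\sqrt\kappa+\sqrt{\tfrac14\kappa+A}\Big)^2,$$

which is the largest solution of $K=A+\sqrt{\kappa K}$. Thus $K(A,0)=A$ and $K(0,\kappa)=\kappa$.

**Theorem 3.5 (Exact trade-off).** *For every $\eta\in(0,1)$ there is a number $C_\eta$ such that, for every kernel and distribution, the following holds with probability at least $1-\delta$. If $\widehat R[f]=0$, $\boldsymbol\beta\in\mathbb R^m$ and*

$$K=K\Big(\sum_i\min\{2,|\beta_i|\},\ \|\mathbf w-\mathbf w_{\boldsymbol\beta}\|^2\Big)\le m,$$

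*then*

$$R[f]\le(1+\eta)\frac Km\ln\frac{em}K+C_\eta\frac{K+\ln(em/\delta)}m.\tag{3.3}$$

*Conversely, let $A$ and $\kappa$ depend on $m$ so that $K=K(A,\kappa)\to\infty$ and $K/m\to0$. Then there are kernels and distributions for which, with probability tending to one, some $f\in\mathcal F(Z)$ and $\boldsymbol\beta$ satisfy $\widehat R[f]=0$, $\|\boldsymbol\beta\|_1\le A$, $\|\mathbf w-\mathbf w_{\boldsymbol\beta}\|^2\le\kappa$ and*

$$R[f]\ge(1-\eta)\frac Km\ln\frac mK .$$

We can now compare learning by sparsity with learning by large margins. The *linear programming machine* minimises $\|\boldsymbol\alpha\|_1$ subject to $y_if(\mathbf x_i)\ge1$ for all $i$; here we take $b=0$. Treating a kernel as a mere set of base functions squares the margin [2], and this is unavoidable [23]. The resulting guarantee is roughly $\kappa^2/m$, against $O(\kappa/m)$ for the Support Vector Machine [12]. The true loss is exactly one logarithm.

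**Theorem 3.6 (Linear programming machine).** *With probability at least $1-\delta$, if the training set is separable through the origin with margin $\kappa^{-1/2}$ and $\kappa\le m$, then the linear programming machine satisfies (3.3) with $K=\kappa$. Conversely, for $16\le\kappa\le cm$ there are a kernel and a distribution, separable with this margin, such that with probability at least $1/2$ every minimiser has error at least $c(\kappa/m)\ln(m/\kappa)$.*

*Proof.* By complementary slackness, the coefficients of the Support Vector Machine satisfy $\|\boldsymbol\alpha\|_1=\|\mathbf w\|^2\le\kappa$. They are feasible for the linear program, so its solution $\boldsymbol\alpha'$ has $\|\boldsymbol\alpha'\|_1\le\kappa$. Apply Theorem 3.5 with $\boldsymbol\beta=\boldsymbol\alpha'$, noting that (3.3) increases with $K$. The converse is proved in Appendix A.5. □

## 4 Conclusion

Sparsity and large margins do combine, for every learning algorithm, once the weight vector is split between them. The resulting complexity (2.1) gives the optimal bound for each coefficient vector. We have made no attempt to make the constants of Theorems 3.2 and 3.3 practical, and complexities below $\ln m$ are not resolved. The exact leading constant is known in the setting of Theorem 3.5, but remains open for dense coefficient vectors such as those in the fourth row of Table 1.

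## A Proofs

### A.1 Proof of Lemma 3.1

Write $\boldsymbol\phi_i=\boldsymbol\phi(\mathbf x_i)$. Projecting $\mathbf v$ onto the span of the $\boldsymbol\phi_i$ changes no value $f(\mathbf x_i)$ and does not lengthen $\mathbf v$, so we work in this finite dimensional space. Apply Lemma 2.1 to $\mathbf u=\mathbf w-\mathbf h$, with $\mathbf W$ independent of $\omega$, and let $J=I(\mathbf u;\mathbf Y_1)=I(\omega;\mathbf Y_1)$.

Since $\mathbf E\langle\mathbf u,\mathbf u-\widehat{\mathbf u}_t\rangle=\mathbf E\|\mathbf u-\widehat{\mathbf u}_t\|^2$, the two parts of Lemma 2.1 give

$$\mathbf E\langle\mathbf u,\mathbf V\rangle=s\int_0^1\mathbf E\|\mathbf u-\widehat{\mathbf u}_t\|^2dt=\frac{2J}s .$$

By the Cauchy–Schwarz inequality,

$$\mathbf E\langle\mathbf v,\mathbf V\rangle=s\int_0^1\mathbf E\langle\mathbf v,\mathbf u-\widehat{\mathbf u}_t\rangle\,dt\le\sqrt{2J\,\mathbf E\|\mathbf v\|^2}.$$

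The variables $g_i=y_i\langle\boldsymbol\phi_i,\mathbf V\rangle$ are centred Gaussians of variance at most one, and $\langle\mathbf u,\mathbf V\rangle=\sum_i\beta_ig_i+\langle\mathbf v,\mathbf V\rangle$. This proves (3.1).

Let $\mathbf G\in\mathbb R^N$ be a further independent standard Gaussian vector. Set $\xi_i=1$ exactly when

$$y_i\langle\mathbf Y_1,\boldsymbol\phi_i\rangle+\sqrt{1-\|\boldsymbol\phi_i\|^2}\,G_i+sy_i\big(\langle\mathbf h,\boldsymbol\phi_i\rangle+b\big)\le s\theta .$$

Given $\omega$, the left side is Gaussian with mean $sy_if(\mathbf x_i)$ and variance one, as required.

Now fix $(\mathbf Y_1,\mathbf G)$ and a set of $d$ examples whose span contains $\mathbf h$. Then $\boldsymbol\xi$ records which of $N$ affine inequalities in at most $d+1$ variables hold. There are at most $\sum_{j\le d+1}\binom Nj$ such patterns. Hence, given $(\mathbf Y_1,\mathbf G)$, the number of possible values of $\boldsymbol\xi$ is at most

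$$\binom Nd\sum_{j\le d+1}\binom Nj\le eN\left(\frac{eN}d\right)^{2d}.$$

The lemma follows from $I(\omega;\boldsymbol\xi)\le I(\omega;\mathbf Y_1,\mathbf G)+H(\boldsymbol\xi\mid\mathbf Y_1,\mathbf G)$. □

### A.2 Proof of Theorem 3.2

We first express Lemma 3.1 in terms of $D_s$.

**Lemma A.1.** *Fix $2m$ examples. Suppose that $\omega$ takes finitely many values and selects $m$ of the examples, together with a classifier $f$ satisfying $D_s(f)<D$ with respect to them. Then the vector $\boldsymbol\xi$ of Lemma 3.1 can be chosen with $I(\omega;\boldsymbol\xi)\le7D+2\ln(em)$.*

*Proof.* For each $\omega$ choose $\boldsymbol\beta$ with $S_s(\boldsymbol\beta)+s^2\|\mathbf v\|^2\le D$, where $\mathbf v=\mathbf w-\mathbf w_{\boldsymbol\beta}$. Let $r$ be the largest index with $s\beta_r^*>\lambda_r$, or $r=0$ if there is none. Each of the first $r$ terms of $S_s(\boldsymbol\beta)$ is at least $\lambda_r^2$, so $r\ln(em/r)\le D$. Let $d$ be the largest value of $r$ over all $\omega$. Then $2d\ln(2em/d)\le4D$.

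Move the $r$ largest coefficients into $\mathbf h$ and call the remaining vector $\boldsymbol\beta'$. For $j\le m-r$ we have $s\beta'^*_j=s\beta^*_{j+r}\le\min\{\lambda_j,s\beta_j^*\}$, and the other entries vanish. Hence $s\sum_j\lambda_j\beta'^*_j\le D$.

Apply Lemma 3.1 and put $U=\frac1{2m}\sum_ie^{g_i^2/4}$, so that $U\ge1$ and $\mathbf EU\le\sqrt2$. From $j\exp((g_j^*)^2/4)\le2mU$ we get, for $j\le m$,

$$(g_j^*)^2\le4(\lambda_j^2+\ln U)\le4\lambda_j^2U .$$

The rearrangement inequality gives $s\,\mathbf E\sum_i|\beta_i'g_i|\le2D\,\mathbf E\sqrt U\le2.4D$. Thus (3.1) yields $J\le1.2D+\sqrt{JD/2}\le1.2D+J/2+D/4$, so $J\le3D$. □

*Proof of Theorem 3.2.* Fix $\varepsilon$ and $D>0$. Put $s=s(\varepsilon)$ and $\Delta=(D+\ln(em/\delta))/m$, and assume $\Delta\le4\varepsilon$. We claim that, for a large enough constant $C_0$,

$$\mathbf P\Big(\exists f:\ D_s(f)<D,\ \widehat R[f]\le\varepsilon,\ R[f]>\widehat R[f]+C_0\sqrt{\varepsilon\Delta}\Big)\le\delta.\tag{A.1}$$

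The theorem follows by stratification. Apply (A.1) with $\delta/m^2$ for all $\varepsilon\in\{1/m,\dots,1\}$ and $D\in\{1,\dots,m\}$ to which it applies. Given $f$ and $\varepsilon$ as in the theorem, use $\lceil m\varepsilon\rceil/m$ and $D=\lfloor D_{s(\varepsilon)}(f)\rfloor+1$. This at most doubles $\varepsilon$, does not increase $s$, and increases $\Delta$ by a factor of at most four.

*Symmetrisation.* Suppose that (A.1) fails, and draw a ghost sample of size $m$. A binomial variable is at least its mean minus one with probability at least $1/2$. So with probability above $\delta/2$ there is an $f$ with $D_s(f)<D$ and $\widehat R[f]\le\varepsilon$ whose error rate on the ghost sample is at least $\widehat R[f]+C_0\sqrt{\varepsilon\Delta}-1/m$.

By exchangeability we can fix $m$ pairs of examples such that this happens for a fraction above $\delta/2$ of the $2^m$ ways of assigning one member of each pair to the training set. Let $\omega$ be uniform on these assignments, and choose one such $f$ for each.

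For $\boldsymbol\zeta\in\mathbb R^{2m}$ write

$$\partial\boldsymbol\zeta=\frac1m\Big(\sum_{\text{ghost}}\zeta_i-\sum_{\text{training}}\zeta_i\Big),\qquad|\boldsymbol\zeta|=\frac1m\sum_i|\zeta_i| .$$

For fixed $\boldsymbol\zeta\in\{-1,0,1\}^{2m}$ and a uniform assignment, Hoeffding's lemma gives $\mathbf E\exp(xm\,\partial\boldsymbol\zeta-x^2m|\boldsymbol\zeta|)\le1$. Apply the Donsker–Varadhan inequality and optimise over $x>0$. For any random $\boldsymbol\zeta\in\{-1,0,1\}^{2m}$ we obtain

$$\mathbf E\,\partial\boldsymbol\zeta\le2\sqrt{\mathbf E|\boldsymbol\zeta|\cdot\frac{I(\omega;\boldsymbol\zeta)+\ln(2/\delta)}m}.\tag{A.2}$$

Let $\mathbf t\in\{0,1\}^{2m}$ indicate the margin errors in the training set and the errors in the ghost sample. Put $\Gamma=\mathbf E\,\partial\mathbf t$. Then $\Gamma\ge(C_0-2)\sqrt{\varepsilon\Delta}>0$ and $\mathbf E|\mathbf t|\le2\varepsilon+\Gamma$.

*Chaining.* For $j\ge0$ let $\boldsymbol\xi^j$ be given by Lemma A.1 with $\theta=1/2$ and $s_j=2^{j+2}s$. Take these vectors to be independent given $\omega$, and put $\boldsymbol\xi^{-1}=\mathbf 0$. By (2.2), $I(\omega;\boldsymbol\xi^j)\le C4^jm\Delta$. Define

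$$p_j=\mathbf E\,\partial\boldsymbol\xi^j,\qquad e_j=\mathbf E|\boldsymbol\xi^j-\mathbf t|,\qquad\tau_j=e^{-s_j^2/8}\le\varepsilon e^{-4^j}.$$

At a ghost example, $\xi_i^j<t_i$ has probability at most $\tau_j$ given $\omega$. At a training example the same holds for $\xi_i^j>t_i$. Using $|x|=x+2\max\{-x,0\}$, we get for $j\ge0$

$$0\le e_j\le p_j-\Gamma+4\tau_j.\tag{A.3}$$

By conditional independence, $I(\omega;\boldsymbol\xi^j-\boldsymbol\xi^{j-1})\le I(\omega;\boldsymbol\xi^j)+I(\omega;\boldsymbol\xi^{j-1})$. So (A.2) gives

$$p_j-p_{j-1}\le\sqrt{C4^j\Delta\,(e_j+e_{j-1})}.\tag{A.4}$$

Let $n\ge0$ be the least integer with $4^n\ge\ln(\varepsilon/\Delta)$. Then $\tau_n\le\Delta$ and $4^n\le4\sqrt{\varepsilon/\Delta}$. Let $j_0$ be the first $j\le n$ with $p_j>\Gamma$, or $j_0=n$ if there is none. In either case $\Gamma\le p_{j_0}+4\Delta$, by (A.3).

For $0\le j\le j_0$ we have $p_{j-1}\le\Gamma$, so (A.3) gives $e_j\le p_j-p_{j-1}+4\tau_j$. Inserting this into (A.4) and solving,

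$$p_j-p_{j-1}\le C4^j\Delta+\sqrt{C4^j\Delta\,(e_{j-1}+4\tau_j)}.$$

Here $e_{-1}\le2\varepsilon+\Gamma$, and $e_{j-1}\le4\tau_{j-1}$ for $1\le j\le j_0$ by (A.3). The series $\sum_j2^j\exp(-4^{j-1}/2)$ converges. Summing over $j$ therefore gives

$$\Gamma\le C\big(\sqrt{\varepsilon\Delta}+\sqrt{\Gamma\Delta}\big).$$

As $\Delta\le4\varepsilon$, it follows that $\Gamma\le C'\sqrt{\varepsilon\Delta}$, with $C'$ independent of $C_0$. This is a contradiction when $C_0>C'+2$. □

### A.3 Proof of Theorem 3.3

All labels in this construction are $+1$, and we identify objects with their feature vectors. We first show that expansions with prescribed coefficient sizes can reach the vertices of a large cube. We write $\mathbf 1_T$ for the indicator vector of a set $T$ of coordinates.

**Lemma A.2.** *There are constants $c_1,C_1$ with the following property. Let $m\ge144$, $\rho>0$, and let $M$ be a positive integer with $M\le c_1S_{1/\rho}(\mathbf a)-\ln m$. One can place total probability at most $1/2$ on finitely many non-negative unit vectors of $\mathbb R^M$, called centres, so that the training set determines a set $G\subseteq\{1,\dots,M\}$ with two properties:*

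*(a) $\mathbf P(j\notin G)\le C_1M/m$ for every coordinate $j$;*

*(b) for every $T\subseteq G$ there is an $\boldsymbol\alpha$ with $\boldsymbol\alpha^*\le\mathbf a^*$ and $\mathbf w_{\boldsymbol\alpha}=\rho\mathbf 1_T$.*

*Proof.* For $i\le m'=\lfloor m/144\rfloor$ put

$$\Lambda_i=\Big\lfloor\tfrac14\log_2\frac mi\Big\rfloor\ge1,\qquad\mu_i=\min\Big\{1,\frac{a_i^*}{\rho\sqrt{\Lambda_i}}\Big\}.$$

We have $\Lambda_i\ge c\lambda_i^2$, and the terms of $S_{1/\rho}(\mathbf a)$ are non-increasing. Hence $\sum_{i\le m'}\Lambda_i\mu_i\ge2c_1S_{1/\rho}(\mathbf a)$ for a suitable $c_1$.

Split $1,\dots,m'$ into consecutive groups $Q_1,Q_2,\dots$, closing a group as soon as its $\mu_i$ sum to at least one. Discard a final incomplete group. Let $L_g$ be the value of $\Lambda_i$ at the last index of $Q_g$. Then

$$\sum_{i\in Q_g}a_i^*\ge\rho\sqrt{L_g}.\tag{A.5}$$

The first group contributes at most $2\Lambda_1$ to $\sum_i\Lambda_i\mu_i$. The group following $Q_g$, complete or not, contributes at most $2L_g$. Thus $\sum_gL_g\ge c_1S_{1/\rho}(\mathbf a)-\Lambda_1\ge M$.

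Cut the $M$ coordinates into segments of lengths $L_1,L_2,\dots$, shortening the last if necessary. There are at most $M$ segments. For each non-empty subset $T'$ of segment $g$, give the centre $\mathbf 1_{T'}/\sqrt{|T'|}$ probability $(2|Q_g|+(m/g)^{1/4})/m$. We have $2^{L_g}\le(m/i)^{1/4}$ for $i\in Q_g$ and for $i=g$. So the total probability is at most

$$\frac3m\sum_{i\le m'}\sqrt{m/i}\le6\sqrt{m'/m}\le\frac12 .$$

Let $G$ be the union of the segments $g$ all of whose centres occur at least $|Q_g|$ times in the training set. With $x=(m/g)^{1/4}$, the Chernoff bound shows that segment $g$ fails with probability at most $xe^{-x/8}\le C_1x^{-4}\le C_1M/m$. This is (a).

For (b), suppose that $T$ meets segment $g$ in $T'\ne\emptyset$. Put the coefficients $a_i^*$, $i\in Q_g$, on distinct copies of the centre belonging to $T'$. By (A.5) they can be scaled down to have sum $\rho\sqrt{|T'|}$. □

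We use two standard facts. First, multinomial counts are negatively associated [15]. Second, if $X$ is binomial with mean $\nu$ and success probability at most $1/2$, if $0<u\le1/2$, and if $u^2\nu\ge3$, then [16]

$$\mathbf P\big(X\le(1-u)\nu\big)\ge e^{-9u^2\nu}.\tag{A.6}$$

As in [10], the classifier will be made to err on points that the sample under-represents.

*Proof of Theorem 3.3.* We choose a small constant $c_2$, and then $c$ much smaller than $c_2$. Put

$$n=\lceil e^{27}/\varepsilon\rceil,\qquad q=\lceil16\ln n\rceil,\qquad\rho=\frac4{\sqrt q},\qquad t=\Big\lfloor\frac{c_2D}{2q}\Big\rfloor,\qquad M=2qt .$$

Then $16s^2\le q\le450s^2\le450\ln(em)$, so $1/\rho\ge s$. Since $D\ge c^{-1}\ln(em)$, both $t$ and $m$ exceed any prescribed constant, and $t\ln n$ is at least a constant multiple of $c_2D$. Also $M\le c_2D\le c_1S_{1/\rho}(\mathbf a)-\ln m$, so Lemma A.2 applies.

*The distribution.* Divide the $M$ coordinates into $t$ blocks of size $2q$. By the Gilbert–Varshamov argument there are at least $e^{q/8}\ge n$ binary words of length $q$ at mutual distance at least $q/4$. Encode each bit as a choice of one of two coordinates. In each block this gives sets $T_1,\dots,T_n$ of size $q$ with pairwise intersections at most $3q/4$. Call the vectors $-\mathbf 1_{T_j}/\sqrt q$ *atoms*. Give each atom probability $\nu/m$, where

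$$\nu=\tfrac12\ln n\ \text{ in case (i)},\qquad\nu=\frac m{2tn}\ \text{ in case (ii)}.$$

Because $D\le\varepsilon m$, we have $m/(2tn)\ge\ln n$ for small $c_2$. In both cases the atoms therefore have total probability at most $1/2$. Add the centres of Lemma A.2 and put the remaining probability on the zero vector.

*Rare atoms.* In case (i) call an atom rare if it does not occur in the training set. This has probability $(1-\nu/m)^m\ge e^{-2\nu}=1/n$. In case (ii) call it rare if it occurs at most $\nu-\frac13\sqrt{\nu\ln n}$ times. By (A.6) this also has probability at least $1/n$.

By negative association, each block contains a rare atom with probability at least $1-1/e$, and these events are pairwise negatively correlated. By Chebyshev's inequality at least $t/2$ blocks contain one, with probability at least $3/4$.

A block fails to lie inside $G$ with probability at most $2qC_1M/m\le900\,C_1c_2\,\varepsilon s^2$. As $\varepsilon s^2\le1$, this is at most $1/16$ for small $c_2$. By Markov's inequality at most $t/4$ blocks fail, with probability at least $3/4$. So with probability at least $1/2$, at least $t/4$ blocks lie inside $G$ and contain a rare atom.

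*The classifier.* Choose one rare atom in each such block and let $T$ be the union of their supports. Take $\mathbf w=\rho\mathbf 1_T$ and $b=4$. By Lemma A.2 this classifier lies in $\mathcal F(Z)$ with $\boldsymbol\alpha^*\le\mathbf a^*$, and $\|\mathbf w\|^2\le16t\le\kappa$. It equals $0$ on the chosen atoms and is at least $1$ at every other point of the distribution.

In case (i), $\widehat R[f]=0$ and $R[f]\ge t\ln n/(8m)\ge cD/m$. In case (ii), $\widehat R[f]\le t\nu/m\le\varepsilon$ and

$$R[f]-\widehat R[f]\ge\frac{t\sqrt{\nu\ln n}}{12m}=\frac1{12}\sqrt{\frac{t\ln n}{2nm}}\ge c\sqrt{\frac{\varepsilon D}m}.\qquad\square$$

### A.4 Proof of Theorem 3.5

*Upper bound.* We may assume $\eta\le1/2$, and it suffices to prove (3.3) with $1+C\eta$ in place of $1+\eta$.

Fix integers $d,\kappa\ge0$ and $A\ge1$. Call $f$ *admissible* for a training set if $\widehat R[f]=0$ and $\mathbf w=\mathbf h+\mathbf w_{\boldsymbol\beta}+\mathbf v$, where $\mathbf h$ lies in the span of at most $d$ training points and

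$$\|\boldsymbol\beta\|_\infty\le2,\qquad\|\boldsymbol\beta\|_1\le A,\qquad\|\mathbf v\|^2\le\kappa .$$

Put $K_0=K(A,\kappa)$, $K'=K_0+2d$ and $L=\ln(em/K')$. We assume $K'\le c_\eta m$, with $c_\eta$ so small that $L$ is as large as needed below.

Let $\ell$ be an integer with $K'\le\ell\le m$, and fix $N=m+\ell$ examples. Let $\mathcal B$ be the family of index sets $B$ of size $\ell$ such that some classifier admissible for the other $m$ examples misclassifies all of $B$. To bound $|\mathcal B|$, let $B$ be uniform on $\mathcal B$ and choose one such classifier for each $B$. Apply Lemma 3.1 with $\omega=B$ and

$$r=\sqrt{2L},\qquad s=(1+2\eta)r,\qquad s\theta=\eta r .$$

Since $\mathbf E\max\{|g_i|-r,0\}\le e^{-r^2/2}$ and $|\beta_i|\le2$,

$$\mathbf E\sum_i|\beta_ig_i|\le Ar+2Ne^{-L}\le As+2K' .$$

So by (3.1), $x=2J/s^2$ satisfies $x\le A+2K'/s+\sqrt{\kappa x}$. For $x\ge K_0$ we have $\sqrt{\kappa x}\le\sqrt{\kappa K_0}+(x-K_0)/2$, because $K_0\ge\kappa$. Hence $x\le K_0+4K'/s$. Also $2d\ln(eN/d)\le2dL+2K'$. For large $L$ this gives

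$$I(B;\boldsymbol\xi)\le(1+2\eta)^2K_0L+2sK'+2dL+2K'+\ln(2em)\le(1+9\eta)K'L+\ln(2em).$$

The expected number of coordinates in which $\boldsymbol\xi$ differs from $\mathbf 1_B$ is at most

$$\ell e^{-\eta^2L}+me^{-(1+\eta)^2L}\le2\ell e^{-\eta^2L}=:\mu .$$

By subadditivity and concavity of entropy, $H(B\mid\boldsymbol\xi)\le\mu\ln(eN/\mu)\le4\ell Le^{-\eta^2L}\le\eta\ell$ for large $L$. Therefore

$$\ln|\mathcal B|\le(1+9\eta)K'L+\ln(2em)+\eta\ell.\tag{A.7}$$

Let $p$ be the probability that some admissible classifier has error at least $\ell/m$. For $N$ iid examples, the last $\ell$ indices form a member of $\mathcal B$ with probability at least $p(\ell/m)^\ell$. By exchangeability this probability equals $\mathbf E|\mathcal B|/\binom N\ell$. Since $\binom N\ell(\ell/m)^\ell\ge\ell^\ell/\ell!\ge e^{\ell-1}/\sqrt\ell$, inequality (A.7) gives

$$\ln p\le-(1-\eta)\ell+(1+9\eta)K'L+2\ln(2em).$$

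Thus $p\le\delta/(m+1)^3$ for

$$\ell=\left\lceil\frac{(1+9\eta)K'L+2\ln(2em)+\ln((m+1)^3/\delta)}{1-\eta}\right\rceil .$$

If this $\ell$ exceeds $m$, the bound $R[f]\le\ell/m$ is trivial. We stratify over the at most $(m+1)^3$ triples $(d,A,\kappa)$.

Finally, let $f$, $\boldsymbol\beta$ and $K$ be as in the theorem. Move the $d$ coefficients with $|\beta_i|>2$ into $\mathbf h$. Round the remaining $\ell_1$ norm up to a positive integer, and $\|\mathbf v\|^2$ up to an integer. Rounding increases $\sqrt{K(\cdot,\cdot)}$ by at most $2$, and $K(A,\kappa)+2d\le K(A+2d,\kappa)$. Hence $K'\le(1+\eta)K+8/\eta$. If the right side is at most $c_\eta m$, then $R[f]\le\ell/m$ gives (3.3). Otherwise the right side of (3.3) exceeds one for large $C_\eta$.

*Lower bound.* Let $\nu=(1-\eta/2)\ln(m/K)$ and $n=\lfloor m/(2\nu)\rfloor$. Give probability $\nu/m$ to each of the vectors $\pm\mathbf e_1,\dots,\pm\mathbf e_n$ and the rest to zero. All labels are $+1$.

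The number of $j$ for which $-\mathbf e_j$ is absent from the training set has mean $(1+o(1))ne^{-\nu}$, and its variance is at most its mean. The number of $j$ for which both $\pm\mathbf e_j$ are absent has mean at most $ne^{-2\nu}$. Moreover $ne^{-\nu}/K\to\infty$. So with probability tending to one there is a set $B$ of $\lfloor K\rfloor$ indices $j$ with $\mathbf e_j$ present and $-\mathbf e_j$ absent.

Take $\mathbf w=\sum_{j\in B}\mathbf e_j$ and $b=1$. Then $\widehat R[f]=0$ and $R[f]=\lfloor K\rfloor\nu/m$. Let $\boldsymbol\beta$ put weight $A/K$ on one copy of each $\mathbf e_j$, $j\in B$. Then $\|\boldsymbol\beta\|_1\le A$ and $\|\mathbf w-\mathbf w_{\boldsymbol\beta}\|^2\le(1-A/K)^2K=\kappa$. □

### A.5 Proof of the lower bound in Theorem 3.6

Put $t=\lfloor\kappa/16\rfloor$, $\nu=\frac12\ln(m/t)$ and $n=\lfloor m/(3t\nu)\rfloor$. Take $t$ mutually orthogonal blocks. A block has an orthonormal basis $\mathbf e_0,\dots,\mathbf e_n$ and contains

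$$\text{the anchor }\tfrac14\mathbf e_0,\qquad\text{the atoms }\tfrac14(\mathbf e_0-\mathbf e_j),\qquad\text{the centres }\tfrac{\rho_j}2(\mathbf e_0+\mathbf e_j),\qquad1\le j\le n .$$

The $\rho_j$ are distinct numbers close to one. Each point has label $+1$ and probability $\nu/m$, and the remaining probability goes to the first anchor. The vector equal to $4\mathbf e_0$ in every block has squared length at most $\kappa$ and gives every point a value of at least one.

Call $j$ *free* if centre $j$ is present in the training set and atom $j$ is absent. As $m/t\to\infty$ we have $ne^{-\nu}\to\infty$ and $ne^{-2\nu}\to0$. By the computation at the end of A.4, a given block contains its anchor and has a free index with probability tending to one. For small $c$, Markov's inequality shows that at least half of the blocks have this property, with probability at least $1/2$.

The linear program decouples over the blocks. Consider a block with this property, and drop the constraints belonging to its centres. First let all $\rho_j=1$. The anchor forces $4\le\langle\mathbf w,\mathbf e_0\rangle\le\|\boldsymbol\alpha\|_1/2$. Equality throughout requires non-negative coefficients of total $8$ on centres. The constraints of the atoms that are present then hold exactly when only free indices are used. These are therefore the optimal solutions.

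Changing the $\rho_j$ amounts, after rescaling the variables, to perturbing the cost vector. There are finitely many possible samples, each giving a program with finitely many vertices. So for $\rho_j$ close enough to one, every optimal solution stays in the face just described. On that face the cost is least exactly when all weight is on the free index $j$ with the largest $\rho_j$.

The resulting vector $4(\mathbf e_0+\mathbf e_j)$ satisfies the dropped constraints, and it misclassifies atom $j$. Hence every minimiser has error at least $t\nu/(2m)\ge c(\kappa/m)\ln(m/\kappa)$. □
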